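# A Counting Proof of Consistency for Mixtures of Discretized Poisson Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given that the penalized maximum likelihood estimator in the discretized Poisson process mixture of Ng and Murphy (2021) is strongly consistent. The scaling factors are assumed to be bounded, with averages bounded away from zero, and at least as many components are fitted as are present. The proof combines a count of frequency tables with one likelihood ratio inequality, and uses no general theorem on consistency or identifiability. The published statement has to be corrected: the log-intensities must be centered, and the penalty must be applied once, as it is in the published EM algorithm. Counterexamples show that both corrections are needed, as is some lower bound on the scaling factors.

**Keywords** Count process · Mixture models · Strong consistency · Penalized likelihood · Method of types

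## 1 Introduction

Consistency of the maximum likelihood estimator (MLE) in mixture models is usually proved by the method of Wald (Wald 1949; Kiefer and Wolfowitz 1956; Redner 1981; Chen 2017). The parameter space is compactified, an integrability condition is checked near each point, and the law of large numbers is applied on a finite cover. Pfanzagl (1988) removed the integrability condition by using convexity, which is not available when the number of components is fixed.

Ng and Murphy (2021) cluster count processes with a mixture of Poisson processes whose piecewise constant log-intensities carry a Gaussian penalty. Their main theorem, Proposition 3.2, asserts that the penalized MLE of the mixing distribution is strongly consistent. The proof assumes bounded scaling factors and verifies the conditions of Kiefer and Wolfowitz (1956), taking identifiability from Sapatinas (1995). We know of no other proof.

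Read literally, that proposition is false, so we prove it with three amendments.

1. A log-intensity is determined only up to an additive constant. We fix the constant in the way the penalty does.
2. Their paper writes the penalized likelihood in two ways. We use the one their EM algorithm is built on, because the other can give an inconsistent estimator.
3. We require the averages of the scaling factors to stay away from zero. This is automatic in the independent and identically distributed (i.i.d.) setting of the Kiefer–Wolfowitz theorem.

The proof rests on two observations. The likelihood ratio depends only on how often each count vector occurs, even when the scaling factors differ. There are few such frequency tables, so the observed table is not exponentially unlikely. One inequality then shows that any mixing distribution that fits this table well has nearly the right moments.

The ingredients are known. Counting frequency tables is the method of types (Csiszár 1998). The closest arguments are those of Anevski et al. (2017) and Acharya et al. (2017), who control the pattern MLE of Orlitsky and coauthors by counting the values of the statistic it is based on. Taking the square root of the likelihood ratio is standard (e.g., Wong and Shen 1995), as is reading power-series mixture probabilities as moments (e.g., Sapatinas 1995). For i.i.d. discrete data, another elementary route compares the fitted likelihood with that of the empirical distribution (Rao 1958; Seo and Lindsay 2013; Greenshtein and Ritov 2026). Our contribution is to reduce the present problem, unequal scaling factors included, to one count and one deterministic inequality.

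Section 2 collects the elementary facts we need. Section 3 describes the model and states the results, Section 4 gives the counterexamples, and Section 5 compares the proofs. Consistency is proved in Appendix A.

## 2 Preliminaries

For $y\in\{0,1,\dots\}^m$ and $q\in\mathbb R^m$, we write $|y|=\sum_k y_k$, $y!=\prod_k y_k!$ and $q^y=\prod_k q_k^{y_k}$.

### 2.1 Hellinger Affinity

Let $u$ and $v$ be probability mass functions on a countable set, and let $y$ be any point of that set. Keeping one term of the sum of squares and using $1-x\le e^{-x}$ gives

$$\sum_z\sqrt{u(z)v(z)}=1-\frac12\sum_z\Big(\sqrt{u(z)}-\sqrt{v(z)}\Big)^2\le\exp\Big\{-\frac12\Big(\sqrt{u(y)}-\sqrt{v(y)}\Big)^2\Big\}. \tag{1}$$

### 2.2 Weak Convergence

Identifying distributions on $\mathbb R^m$ with their distribution functions, Ng and Murphy (2021) use the metric

$$D(P_1,P_2)=\int_{\mathbb R^m}|P_1(\mathbf f)-P_2(\mathbf f)|\,e^{-\|\mathbf f\|}\,d\mathbf f .$$

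We use three textbook facts about probability measures.

- **(W1)** On a compact subset of $\mathbb R^m$, convergence of all moments to those of $Q$ implies weak convergence to $Q$. This holds because polynomials are uniformly dense in the continuous functions. In particular, the moments determine $Q$.
- **(W2)** If $Q_N\to Q$ weakly and a measurable map is continuous at $Q$-almost every point, then the images of $Q_N$ converge weakly to the image of $Q$ (Billingsley 1999, Theorem 2.7).
- **(W3)** If $P_N\to P$ weakly, then $D(P_N,P)\to0$. Indeed, the distribution functions converge outside countably many hyperplanes, and dominated convergence applies. The converse also holds (Chen 2017, Section 2.2), and is used only in Section 4.2.

## 3 Model and Results

### 3.1 Mixture of Poisson Processes

The observation window is divided into a fixed number $m$ of equal sub-intervals, and $Y_i$ is the vector of counts of process $i$. A log-intensity $\mathbf f\in\mathbb R^m$ gives sub-interval $k$ the share

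$$q_k(\mathbf f)=\frac{e^{f_k}}{\sum_{j=1}^m e^{f_j}}$$

of the total intensity. Process $i$ draws $\mathbf f$ from a mixing distribution $P$. Given $\mathbf f$, its counts are independent Poisson variables with means $\alpha_iq_k(\mathbf f)$, where $\alpha_i>0$ is its scaling factor. Hence $|Y_i|$ is Poisson with mean $\alpha_i$, and

$$\Pr(Y_i=y)=c_i(y)M_P(y),\qquad c_i(y)=\frac{e^{-\alpha_i}\alpha_i^{|y|}}{y!},\qquad M_P(y)=\int q(\mathbf f)^y\,dP(\mathbf f). \tag{2}$$

The numbers $M_P(y)\in(0,1]$ are the moments of $q(\mathbf f)$, which takes values in the probability simplex.

The vectors $Y_1,Y_2,\dots$ are independent, with true mixing distribution $P^*$. We assume that there are constants $a>0$ and $A<\infty$ such that

$$\alpha_i\le A\ \text{ for all } i,\qquad \frac1N\sum_{i=1}^N\alpha_i\ge a\ \text{ for all } N. \tag{3}$$

The upper bound is the assumption made in Appendix A of Ng and Murphy (2021). If the $\alpha_i$ are positive, bounded and i.i.d., then almost every realization satisfies (3) for some $a>0$, and our results apply conditionally on it.

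### 3.2 Penalized MLE

The factors $c_i$ do not involve $P$. Whether the $\alpha_i$ are known or estimated, the likelihood for $P$ is therefore proportional to

$$L_N(P)=\prod_{i=1}^N M_P(Y_i).$$

Let $p$ be the normal density on $\mathbb R^m$ with mean zero and a fixed positive definite covariance matrix $K$. For a fixed number $G$ of components, the penalized MLE $\hat P_N=\sum_g\hat\tau_g\delta_{\hat{\mathbf f}_g}$ is given by any maximizer of

$$L_N\Big(\sum_{g=1}^G\tau_g\delta_{\mathbf f_g}\Big)\prod_{g=1}^G p(\mathbf f_g) \tag{4}$$

over probability vectors $\tau$ and $\mathbf f_1,\dots,\mathbf f_G\in\mathbb R^m$. Up to a factor free of these parameters, this is Eq. 8 of Ng and Murphy (2021). A maximizer exists because (4) is continuous and positive, and tends to zero as $\max_g\|\mathbf f_g\|\to\infty$.

Let $\mathbf 1=(1,\dots,1)^T$. The function $q$ is constant on each line $\{\mathbf f+s\mathbf 1:s\in\mathbb R\}$. On that line, $p$ has its unique maximum at

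$$\mathbf f^\circ=\mathbf f-\frac{\mathbf 1^TK^{-1}\mathbf f}{\mathbf 1^TK^{-1}\mathbf 1}\,\mathbf 1 .$$

The coordinatewise logarithm of $q(\mathbf f)$ lies on the same line, so

$$\mathbf f^\circ=(\log q(\mathbf f))^\circ. \tag{5}$$

We write $P^\circ$ for the law of $\mathbf f^\circ$ under $P$, and call $P$ *centered* if $P=P^\circ$. Centering changes neither the intensities nor the distribution of the data. The estimator $\hat P_N$ is always centered, since otherwise centering its atoms would strictly increase (4).

### 3.3 Consistency of Penalized MLE

We first record what the data can identify.

**Proposition 3.1** *For any $\alpha_i>0$, two mixing distributions $P_1$ and $P_2$ give $Y_i$ the same distribution if and only if $P_1^\circ=P_2^\circ$.*

Indeed, by (2) the distribution of $Y_i$ determines the moments of $q(\mathbf f)$. These determine the law of $q(\mathbf f)$ by (W1), and hence $P^\circ$ by (5). The converse holds because $M_P=M_{P^\circ}$.

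The next result is proved in Appendix A, without using Proposition 3.1. Part (ii) is the corrected theorem of Ng and Murphy (2021).

**Proposition 3.2** *Let $Y_1,Y_2,\dots$ be independent and distributed as in (2) with $P=P^*$, and assume (3).*

*(i) Let $P^*$ be any distribution on $\mathbb R^m$. With probability one, every sequence of mixing distributions $P_N$ such that*

$$\liminf_{N\to\infty}\frac1N\log\frac{L_N(P_N)}{L_N(P^*)}\ge0 \tag{6}$$

*satisfies $D(P_N^\circ,(P^*)^\circ)\to0$.*

*(ii) If $P^*$ has at most $G$ support points, then $D(\hat P_N,(P^*)^\circ)\to0$ almost surely. In particular, $D(\hat P_N,P^*)\to0$ almost surely if and only if $P^*$ is centered.*

Every distribution of the data in the model arises from a centered $P^*$, so centering excludes none of them. Part (i) also covers the unpenalized MLE over any class that contains $P^*$, including the class of all mixing distributions.

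## 4 Examples

Three examples explain the amendments listed in Section 1. In each we take $m\ge2$.

### 4.1 Uncentered Log-Intensities

The point masses at $\mathbf 1$ and $-\mathbf 1$ are at positive distance $D$, but they give the data the same distribution. No estimator is consistent for both, so Proposition 3.2 of Ng and Murphy (2021) fails as printed, however the MLE is defined. Since $p(\mathbf 1)=p(-\mathbf 1)$, the two penalized densities also agree, which contradicts their Proposition 3.1.

### 4.2 A Penalty on Every Observation

Equations 6 and 7 of Ng and Murphy (2021) place $p$ inside the density of each observation. Up to a factor free of $P$, the resulting criterion is

$$\tilde L_N(P)=\prod_{i=1}^N\int q(\mathbf f)^{Y_i}p(\mathbf f)\,dP(\mathbf f).$$

Take $\alpha_i=1$ and a centered point mass $P^*=\delta_{\mathbf f^*}$ with $p(\mathbf f^*)<p(\mathbf 0)/m$. This is possible because the vectors with $\mathbf f=\mathbf f^\circ$ form a subspace of dimension $m-1$. Let $\tilde P_N$ maximize $\tilde L_N$, either over $G$-component mixtures or over all mixing distributions. Then

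$$\Big(\int p\,d\tilde P_N\Big)^N\ge\tilde L_N(\tilde P_N)\ge\tilde L_N(\delta_{\mathbf 0})=p(\mathbf 0)^N\,m^{-\sum_{i\le N}|Y_i|}.$$

By the law of large numbers, almost surely

$$\liminf_{N\to\infty}\int p\,d\tilde P_N\ge \frac{p(\mathbf 0)}{m}>\int p\,dP^*.$$

As $p$ is bounded and continuous, $\tilde P_N$ does not converge to $P^*$ weakly, and hence not in $D$. Neither does $\tilde P_N^\circ$, because centering can only increase $p$.

### 4.3 Vanishing Scaling Factors

Take $\alpha_i=2^{-i}$. Whatever $P^*$ is, with probability $e^{-1}$ no process records any event. On this outcome an estimator has at most one limit, so it cannot be strongly consistent for two different centered distributions. An upper bound on the scaling factors is therefore not enough.

## 5 Discussion

The original proof extends the model to sub-distributions, proves continuity of the extension, and bounds an expected log-likelihood ratio. It then relies on the Kiefer–Wolfowitz theorem and on an identifiability theorem. None of these steps appears in Appendix A. We also need no law of large numbers and no finite entropy condition, on which Rao's argument for i.i.d. data rests. Apart from the facts in Section 2, the probabilistic tools are Markov's inequality and the Borel–Cantelli lemma.

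The proof also gives a rate. Under the assumptions of Proposition 3.2(ii), Eqs. 7, 9 and 10 below show that, for each fixed $y$,

$$M_{\hat P_N}(y)-M_{P^*}(y)=O\big(N^{-1/2}(\log N)^{(m+1)/2}\big)\quad\text{almost surely.}$$

We do not claim that this is sharp. For i.i.d. multivariate power-series mixtures, Balabdaoui et al. (2025) obtain Hellinger rates of a similar form by bracketing entropy.

As in the original theorem, $m$ and $K$ are fixed and the estimator is a global maximizer. Whether a particular run of the EM algorithm finds one is a separate question.

## Appendix A: Proof of Proposition 3.2

Let $T_N$ be the frequency table of the sample, $T_N(z)=\#\{i\le N:Y_i=z\}$, and let $\pi_N(t)=\Pr(T_N=t)$. All probabilities and expectations are taken under $P^*$.

**Step 1: The observed table is not too unlikely.** For $N\ge2$, put $b=\lceil3\log_2N\rceil$ and $J=(N+1)^{b^m}$. Since $E\,2^{|Y_i|}=e^{\alpha_i}\le e^A$, Markov's inequality gives

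$$\Pr\Big(\max_{i\le N}|Y_i|\ge b\Big)\le Ne^A2^{-b}\le e^AN^{-2}.$$

Outside this event, $T_N$ is supported on $\{0,\dots,b-1\}^m$ and takes values in $\{0,\dots,N\}$. There are at most $J$ such tables, so those with $\pi_N(t)<1/(N^2J)$ have total probability at most $N^{-2}$. Therefore

$$\Pr\big\{\pi_N(T_N)<1/(N^2J)\big\}\le(e^A+1)N^{-2}.$$

By the Borel–Cantelli lemma, with probability one, for all large $N$,

$$-\log\pi_N(T_N)\le\log(N^2J)=O\big((\log N)^{m+1}\big). \tag{7}$$

**Step 2: A deterministic inequality.** The likelihood ratio is a function of the table:

$$\frac{L_N(P)}{L_N(P^*)}=R(P,T_N),\qquad\text{where } R(P,t)=\prod_z\Big(\frac{M_P(z)}{M_{P^*}(z)}\Big)^{t(z)}.$$

Fix a mixing distribution $P$, a table $t$ and a count vector $y$, and put $d_y(P)=\sqrt{M_P(y)}-\sqrt{M_{P^*}(y)}$. Then

$$\begin{aligned}
\pi_N(t)\sqrt{R(P,t)}\ &\le\ E\sqrt{R(P,T_N)}\\
&=\ \prod_{i=1}^N\sum_z c_i(z)\sqrt{M_P(z)M_{P^*}(z)}\\
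&\le\ \exp\Big\{-\frac12\,d_y(P)^2\sum_{i=1}^Nc_i(y)\Big\}.
\end{aligned} \tag{8}$$

The first line keeps one term of the expectation. The second uses independence and (2). The third is (1) with $u=c_iM_P$ and $v=c_iM_{P^*}$.

**Step 3: Proof of (i).** Fix an outcome for which (7) holds, and a sequence $P_N$ satisfying (6). Inequality (8) holds for every pair $(P,t)$, so we may take $P=P_N$ and $t=T_N$ in its two outer terms. By (3) and the convexity of $x\mapsto x^{|y|}$, we have $\sum_{i\le N}c_i(y)\ge Ne^{-A}a^{|y|}/y!$. Taking logarithms in (8) gives

$$\frac{e^{-A}a^{|y|}}{y!}\,d_y(P_N)^2\ \le\ -\frac1N\log\frac{L_N(P_N)}{L_N(P^*)}-\frac2N\log\pi_N(T_N). \tag{9}$$

By (6) and (7), the right side has upper limit at most zero. Hence $M_{P_N}(y)\to M_{P^*}(y)$ for every $y$.

By (W1), the law of $q(\mathbf f)$ under $P_N$ converges weakly, on the closed simplex, to its law under $P^*$. The map $q\mapsto(\log q)^\circ$, set to zero on the boundary, is continuous wherever all $q_k>0$. That set has probability one under the limit law. So (5) and (W2) give $P_N^\circ\to(P^*)^\circ$ weakly, and (W3) gives $D(P_N^\circ,(P^*)^\circ)\to0$.

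**Step 4: Proof of (ii).** Write $P^*=\sum_{g=1}^G\tau_g^*\delta_{\mathbf f_g^*}$, allowing zero weights. Since $\hat P_N$ maximizes (4) and $p\le p(\mathbf 0)$,

$$\frac{L_N(\hat P_N)}{L_N(P^*)}\ge\prod_{g=1}^G\frac{p(\mathbf f_g^*)}{p(\mathbf 0)}>0. \tag{10}$$

This bound does not depend on $N$, so $\hat P_N$ satisfies (6). As $\hat P_N$ is centered, part (i) gives $D(\hat P_N,(P^*)^\circ)\to0$ almost surely. The last assertion follows because limits in the metric $D$ are unique. ∎
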